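# How Much Wage Dispersion Can Learning Explain?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evans, Evans and McGough (2021) report that constant-gain learning lifts the mean-min wage ratio of McCall's model into its empirical range. We determine how far this mechanism can go. Let the separation rate $\alpha$ be small, let workers be patient, and let the job-finding rate implied by unemployment be at least $\lambda_0$. Consider the share of workers whose surplus from work is at most a fraction $y$ of the median. For generic $y$, its supremum over all gains and all offer distributions with utility bounded above is asymptotically $n(1-\lambda_0)\alpha$, for an explicit integer $n$. We also find the exact lower-tail exponent of wages. In the calibrated economy the lowest ergodic wage is the unemployment benefit for all positive gains, so simulated mean-min ratios depend on sample size. Finally, we compute the least welfare loss at which any stationary behavior can produce a given wage distribution and job-finding rate.

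JEL Classifications: D83; E24; J31; J64

Key Words: Job search; Constant-gain learning; Frictional wage dispersion; Mean-min ratio

## 1 Introduction

We ask how much inequality among identical workers can come from their having to learn how to search. Hornstein, Krusell and Violante (2011) (HKV) showed that rational McCall workers who find jobs quickly must earn nearly the same wage, whatever the offer distribution. Their benchmark ratio of the mean wage to the lowest wage, $Mm$, is about 1.05. The empirical range is 1.5 to 2.

Evans, Evans and McGough (2021) (EEM) propose that learning closes this gap. Their workers estimate the value of search and the separation rate recursively. With decreasing gains they eventually optimize. With constant gains their beliefs keep moving, and a calibrated simulation gives $Mm=1.53$, with larger values at larger gains. This leaves open how much dispersion learning could produce if the gains and the offer distribution were chosen as favorably as possible.

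Our main result, Theorem 1, answers this question for the lower tail, in the limit of rare separations and patient workers. We hold the job-finding rate above $\lambda_0$ and maximize the share of workers whose surplus is at most a fraction $y$ of the median. For $y<3/4$ the answer is asymptotically $(1-\lambda_0)\alpha$, which is less than one period's layoffs. For larger $y$, outside a discrete set, it is an explicit integer multiple of this. An example attains the bound. Thus in this limit no choice of gains or offer distribution moves a fixed lower percentile away from the median.

The underlying inequality also applies at monthly US parameters. With linear utility and a gain of at most 0.1 on the value of search, the 50–10 wage ratio is below 1.5. This holds for every bounded offer distribution that keeps unemployment at or below its calibrated level, and every gain on the separation rate. Our numerical bounds cover linear and logarithmic utility. They do not reach EEM's risk aversion of 3.25.

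Theorem 2 does apply to EEM's calibration, and it explains their finding. The ergodic wage distribution extends down to the unemployment benefit along a power law, whose exponent is about 69 at their benchmark. The population ratio is at least 1.97 for every pair of positive gains, however small. A simulation approaches it extremely slowly.

Theorem 3 allows arbitrary stationary behavior. It gives the exact minimum welfare loss consistent with a wage distribution and a job-finding rate. HKV's bound is the case in which this minimum is zero.

The closest earlier work, besides HKV and EEM, is Rotemberg (2017), who obtains dispersion from group learning when offers are non-stationary. The working paper, Rotemberg (2012), proposes a test for unexploited gains from waiting, which is similar in spirit to Theorem 3. Dispersion from unequal reservation wages goes back to Albrecht and Axell (1984). The fragility of the minimum as an empirical statistic is well known: see Gautier and Teulings (2011). Satpathy (2026) studies a different learning bias in search after a layoff.

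Our methods also have precedents. Lemma 2 is an exponential drift argument in the style of Hajek (1982). Benhabib and Dave (2014) derive power laws from constant-gain learning in asset pricing. Wang et al. (2026) bound the fluctuations of a given constant-gain recursion, whereas we need bounds that are uniform over offer distributions and gains. Theorem 3 uses the standard expression of a policy's loss as a sum of Bellman gaps, as in Kakade and Langford (2002).

Section 2 sets out the model. Section 3 bounds the incidence of low pay, Section 4 studies the mean-min ratio, and Section 5 treats arbitrary behavior. Section 6 concludes.

## 2 The Model and its Steady States

### 2.1 Beliefs and decisions

A worker has utility $U$, with continuous $U'>0$, and discount factor $\beta$. She receives the benefit $b$ when she does not work. We describe a wage $w$ by its *surplus* $z=U(w)-U(b)$, and write $F$ for the distribution function of the surplus of an offer.

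She enters date $t$ holding an offer $z_t$, and either works ($I_t=1$) or is idle ($I_t=0$). Three shocks follow:

- a separation indicator $s_t$, equal to one with probability $\alpha$;
- a sample $\hat z_t(1),\dots,\hat z_t(N)$ of offers made to others, drawn from $F$;
- a fresh offer $\tilde z_{t+1}$, drawn from $F$.

If $I_t=1$ and $s_t=0$, then $z_{t+1}=z_t$. Otherwise $z_{t+1}=\tilde z_{t+1}$. A *layoff* is a date with $I_ts_t=1$. Let $\mathcal F_t$ be the history up to and including the decision $I_t$.

**Assumption A:**

1. The support of $F$ has a maximum $\bar z\in(0,\infty)$.
2. The date-$t$ shocks are independent of each other and of $\mathcal F_t$.
3. $\alpha$, $\beta$ and the gains $\gamma,\gamma_\alpha$ lie in $(0,1)$.

Item 1 covers bounded offers. It also covers EEM's calibration, in which utility is bounded above. Item 2 takes the observed sample to be other workers' offers, following the social learning described in their Section 3.3.

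Normalize $U(b)=0$ and put $\phi(a)=(1-\beta(1-a))^{-1}$. An EEM worker with perceived value of search $Q_t$ and perceived separation rate $\alpha_t$ values an offer at

$$V(z)=\max\{\beta Q_t,\ \phi(\alpha_t)z+\beta\alpha_t\phi(\alpha_t)Q_t\}.$$

She moves $Q_t$ a fraction $\gamma$ of the way to the sample mean of $V$. Set

$$q_t=(1-\beta)Q_t,\qquad \eta=\gamma(1-\beta).$$

Since $1-\beta a\phi(a)=(1-\beta)\phi(a)$, we have $V(z)-Q_t=\max\{-q_t,\phi(\alpha_t)(z-q_t)\}$. Her reservation surplus and her learning rules are therefore

$$x_t=\beta(1-\alpha_t)q_t,\tag{1}$$

$$q_{t+1}=q_t+\frac{\eta}{N}\sum_{i=1}^N\max\{-q_t,\ \phi(\alpha_t)(\hat z_t(i)-q_t)\},\tag{2}$$

$$\alpha_{t+1}=\alpha_t+\gamma_\alpha I_t(s_t-\alpha_t).\tag{3}$$

She works if $z_t>x_t$ and is idle if $z_t<x_t$. In particular she may quit. Ties may be broken in any way.

Because $\eta\phi\le1$, the right side of (2) is non-decreasing in $q_t$ and maps $[0,\bar z]$ into itself. Also

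$$q_{t+1}\ge(1-\eta)q_t\ge\beta q_t.\tag{4}$$

### 2.2 Steady states

A *steady state* is a stationary process on $t\in\mathbb Z$ that obeys these rules, with $q_t\in[0,\bar z]$ and $\alpha_t\in[0,1]$. Our results hold for every steady state, so uniqueness is not needed.

Let $\mathcal E=P(I_0=1)$, and let $G$ be the distribution function of $z_0$ given $I_0=1$. End-of-period unemployment is $u=1-(1-\alpha)\mathcal E$. The *job-finding rate implied by unemployment* is

$$\lambda=\frac{\alpha\mathcal E}{u},\qquad\text{so that}\qquad u=\frac{\alpha}{\alpha+(1-\alpha)\lambda}.$$

Without quits, $\lambda$ is the probability of accepting a fresh offer. In all cases a lower bound on $\lambda$ is the same as an upper bound on unemployment.

Let $\sigma_1,\sigma_2,\dots$ be the values of $s_t$ at the working dates before date 0, most recent first.

**Lemma 1.** *Under Assumption A a steady state exists. In every steady state $\mathcal E>0$, and:*

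*a. Given $I_0=1$, the $\sigma_j$ are independent Bernoulli($\alpha$) variables. Both $\alpha_0$ and $\alpha_1$ then have the law $\nu$ of*
$$\alpha_0=\sum_{j\ge1}\gamma_\alpha(1-\gamma_\alpha)^{j-1}\sigma_j.\tag{5}$$

*b. $F\ge\lambda G$ as measures.*

*c. $G(0)=0$.*

Proofs for this Section and the next are in Appendix A. Assumption A is in force through Section 4.

## 3 The Incidence of Low Pay

By (1), a worker takes a bad job only if $q_t$ is low or $\alpha_t$ is high. We treat these possibilities in turn.

### 3.1 Pessimism about the value of search

Suppose that offers of at least $m$ arrive with probability at least $\pi$. By Lemma 1, the median of $G$ has this property with $\pi=\lambda/2$.

Such offers pull $q_t$ toward $m$. The pull is weak when $\alpha_t$ is high, and $\alpha_t$ does not fall while the worker is idle. We must therefore follow both beliefs and the offer in hand together.

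Call positive constants $g,\theta,c_0,c_1,K$, together with $\omega\ge1$ and $r<1$, *admissible for $\pi$* if $\eta\le g/(1+g)$ and, with $W=\pi+(1-\pi)\omega$,

$$(1-\pi)e^{\theta}+\pi e^{-\theta g\phi(a)}\le e^{c_1a-c_0}\quad\text{for all }a\in[0,1],\tag{6}$$

$$e^\theta W\le r\omega,\tag{7}$$

$$e^{-c_0}(1-\alpha+\alpha We^{c_1})(1+1/K)\le r.\tag{8}$$

These conditions do not involve $F$, $N$ or $\gamma_\alpha$.

**Lemma 2.** *Suppose $m>0$, $P(\tilde z\ge m)\ge\pi\in(0,1)$, and the constants are admissible for $\pi$. Then for $0<p\le1/(1+g)$,*

$$\frac{P(q_0<pm)}{\mathcal E}\le R(p)\equiv\frac{(1+K)(1+1/\pi)\omega}{1-r}\exp\left(-\frac{\theta\,(1-(1+g)p)}{\eta}\right).$$

### 3.2 Pessimism about job security

By (5), a high $\alpha_t$ requires either a very recent layoff or at least two older ones. This gives a bound that does not depend on the shape of $F$.

**Proposition 1.** ***(Distribution-free bound)*** *Adopt the hypotheses of Lemma 2. Let $n\ge0$ be an integer, let $\gamma_\alpha(1-\gamma_\alpha)^n<d<1$, and let $y\le\beta(1-d)p$. Then*

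$$G(ym)\le n\alpha+\frac{\alpha^2}{d\,(d-\gamma_\alpha(1-\gamma_\alpha)^n)}+R(p).\tag{9}$$

*The last two terms alone bound $P(z_0\le ym,\ \sigma_1=\dots=\sigma_n=0\mid I_0=1)$.*

### 3.3 How far learning can go

The most weight that a constant gain can put on the $j$-th most recent observation is

$$d_j=\sup_{0<\gamma_\alpha<1}\gamma_\alpha(1-\gamma_\alpha)^{j-1}=\frac{(j-1)^{j-1}}{j^j}.$$

This sequence begins $1,\ 1/4,\ 4/27$ and decreases to zero.

**Theorem 1.** ***(Sharp bound on low pay)*** *Fix $\lambda_0\in(0,1)$, an integer $n\ge1$, and $y$ with $d_{n+1}<1-y<d_n$. Let $\ell(\alpha,\beta)$ be the supremum of $G(ym)$, where $m$ is a median of $G$. The supremum is over all $F$, $N$, $\gamma$, $\gamma_\alpha$ satisfying Assumption A, and all steady states with $\lambda\ge\lambda_0$. If $\alpha\to0$ and $(1-\beta)\log(1/\alpha)\to0$, then*

$$\frac{\ell(\alpha,\beta)}{\alpha}\longrightarrow n(1-\lambda_0).$$

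This is the regime in which the HKV puzzle arises: jobs are found much faster than they are lost or discounted. For rational workers the share is eventually zero, since their reservation surplus approaches the median.

The example that attains the bound has good offers with probability $\lambda_0$, and almost all other offers just below $ym$. A layoff alarms the worker enough that she takes her next offer. If it is a bad one, she keeps it for $n$ periods. The gain cannot be tuned to do better, because a large gain makes the alarm brief and a small gain makes it mild.

### 3.4 A calibrated bound

**Corollary 1.** *Let $\alpha=0.03$, $\beta=0.996$ and $\lambda\ge0.43$, and let $b$ be at least 41% of the median wage. For every $F$ and $N$ satisfying Assumption A, the share of workers earning at most two-thirds of the median wage obeys the following bounds.*

| Utility | $\gamma$ | $\gamma_\alpha$ | Share is below |
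|---|---|---|---|
| linear | $\le0.1$ | any | 9.6% |
| linear | $\le0.05$ | any | 6.4% |
| linear | $\le0.05$ | $\le0.05$ | 1.1% |
| logarithmic | $\le0.05$ | $\le0.05$ | 4.9% |

*In each case the 50–10 wage ratio is below 1.5.*

EEM's benchmark gains are $\gamma=\gamma_\alpha=0.05$, and HKV's benchmark utility is linear.

## 4 The Mean-Min Ratio

The minimum behaves differently from a percentile, because it is set by the least lucky worker. Define

$$\zeta_\alpha=\frac{\log\alpha}{\log(1-\gamma_\alpha)},\qquad \zeta_Q=\frac{N\log F(0)}{\log(1-\eta)},$$

with $\zeta_Q=\infty$ if $F(0)=0$. The first exponent measures the rarity of a long run of layoffs. The second measures the rarity of a long run of observed offers below the benefit.

**Theorem 2.** ***(Lower tail of wages)*** *Suppose that on some interval $(0,\varepsilon_0]$ the distribution $F$ has a density that is bounded and bounded away from zero. In every steady state:*

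*a. $\displaystyle\lim_{\varepsilon\downarrow0}\frac{\log G(\varepsilon)}{\log\varepsilon}=1+\min\{\zeta_\alpha,\zeta_Q\}$.*

*b. If $\zeta_\alpha<\zeta_Q$, then $G(\varepsilon)/\varepsilon^{1+\zeta_\alpha}$ lies between two positive constants for small $\varepsilon$.*

*c. The infimum of the support of wages is $b$, and $Mm$ is at least the mean offered wage divided by $b$.*

The proof is in Appendix B.

EEM take lognormal offers with parameters 11 and 0.25, and $b=31{,}200$. The mean offer is about 61,775. By part c, the ergodic ratio is at least 1.97 for all positive gains, against their value of 1.2 under rationality. So $Mm$ does not return to its rational value as the gains vanish, and 1.53 is not its population value.

At their benchmark, $\zeta_\alpha\approx68.4$ and $\zeta_Q>26{,}000$. By part b, the lowest of $M$ independently sampled wages exceeds $b$ by an amount of exact order

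$$M^{-1/(1+\zeta_\alpha)}\approx M^{-1/69}$$

in probability. Asymptotically, halving this gap takes a sample about $2^{69}$ times larger. A simulated ratio can therefore look stable while far from its limit. The rate depends on $\gamma_\alpha$ and not on $\gamma$, in line with the pattern in EEM's Figure 3.

## 5 The Cost of Other Behavioral Explanations

A different behavioral rule might escape Theorem 1, and we now compute what it must cost. Keep the timing and the independent shocks of Section 2, and let $F$ have bounded support. Drop (1)–(3) and the reservation rule. A *stationary behavior* is any stationary process of offers and decisions with $\mathcal E>0$. It may involve randomization, quits, long memory or permanent differences in beliefs.

Let $V^*$ be the optimal value function. The *loss* is the average per-period gain from switching to optimal behavior:

$$\mathcal L=(1-\beta)\,E\Big[V^*(z_0)-\sum_{t\ge0}\beta^tI_tz_t\Big].$$

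Put $\Delta=\beta(1-\alpha)\phi(\alpha)$, and let $x_G$ be the unique solution of

$$x=\Delta\lambda\int(z-x)^+dG(z).$$

**Theorem 3.** ***(Minimum loss)*** *Fix $\lambda\in(0,1)$ and a distribution $G$ with bounded support. Among all bounded offer distributions and stationary behaviors that generate $G$ and $\lambda$, the minimum loss is attained and equals*

$$\frac{\lambda}{\alpha+(1-\alpha)\lambda}\int(x_G-z)^+dG(z).\tag{10}$$

The proof is in Appendix C.

The minimum is zero exactly when $G$ is supported on $[x_G,\infty)$. With linear utility and a benefit equal to $\rho$ times the mean wage, this says $Mm\le(1+\Delta\lambda)/(\rho+\Delta\lambda)$. That is HKV's bound, in EEM's discrete-time form.

As an illustration, take $\alpha=0.03$, $\beta=0.996$, $\lambda=0.43$ and $\rho=0.41$. Let earned wages be lognormal, truncated far in the tails, with a 50–10 ratio of 1.5. Under linear utility, (10) is about 24% of the mean wage. With relative risk aversion 3.25 it is equivalent to about 11% of consumption.

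## 6 Conclusions

Constant-gain learning gives the wage distribution a long but very thin lower tail. When offers have positive density just above the benefit, this tail reaches the benefit at any positive gains. Yet with patient workers, rare separations and quick job finding, the share of workers well below the median is at most of the order of the separation rate. We have found the best constant in this bound. Other behavior can produce a wide wage distribution, but only at the loss given in Theorem 3.

Two questions remain open. One is a percentile bound at $\alpha=0.03$ for strongly concave utility. The other is whether persistent differences in true separation rates, or on-the-job search, give learning a larger role.

## Appendix A: Proofs of results in Sections 2 and 3

**Proof of Lemma 1.** Start the process with beliefs in $[0,\bar z]\times[0,1]$, and average the laws of its first $T$ shifts. These averages are tight, because $z_t$ is either a fresh draw or lies in $[0,\bar z]$. Any weak limit is stationary and extends to $t\in\mathbb Z$. The laws of motion and the condition $(2I_t-1)(z_t-x_t)\ge0$ define a closed set of paths. Independence is also preserved under weak limits. So the limit is a steady state.

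In any steady state $x_t\le\beta\bar z$. A fresh offer is therefore accepted with conditional probability at least

$$p_0=1-F(\beta\bar z)>0.$$

Hence $\mathcal E>0$, and there are almost surely infinitely many working dates in both directions. Iterating (3) gives (5).

*Part a.* Fix $i_1,\dots,i_k\in\{0,1\}$. Split the event $\{I_0=1,\sigma_1=i_1,\dots,\sigma_k=i_k\}$ according to the $k$-th most recent working date, and shift that date to 0. By stationarity, its probability equals the probability that $I_0=1$ and the first $k$ working dates from 0 onward have outcomes $i_k,\dots,i_1$.

Working dates are stopping times, and $s_t$ is independent of $\mathcal F_t$. So this probability is $\mathcal E\prod_j\alpha^{i_j}(1-\alpha)^{1-i_j}$. Finally, $\alpha_1$ is the same function of $(s_0,\sigma_1,\dots)$ as $\alpha_0$ is of $(\sigma_1,\sigma_2,\dots)$.

*Part b.* A worker holds either a fresh offer or last period's job. For every Borel set $B$, therefore,

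$$\mathcal E\,G(B)\le uF(B)+(1-\alpha)\mathcal E\,G(B).\tag{11}$$

This is $\lambda G(B)\le F(B)$. Equality holds if offers in $B$ are never declined. The argument does not use the learning rule.

*Part c.* By part a, $\alpha_0<1$ almost surely given $I_0=1$. Almost surely some past sample contained a positive surplus, so $q_0>0$ by (2) and (4). Thus a worker has $z_0\ge x_0>0$. ■

**Proof of Lemma 2.** Let $\hat q=m/(1+g)$ and define

$$Y_t=\frac{(1-q_t/\hat q)^+}{\eta},\qquad \xi_t=\frac1N\sum_{i=1}^N\Big(\mathbf 1\{\hat z_t(i)<m\}-g\phi(\alpha_t)\mathbf 1\{\hat z_t(i)\ge m\}\Big).$$

*Step 1: the value of search.* By monotonicity, replacing $q_t$ by $\min\{q_t,\hat q\}$ in (2) can only lower the result. Each summand is then at least $-\hat q$. It is at least $g\phi(\alpha_t)\hat q$ when $\hat z_t(i)\ge m$. Hence

$$Y_{t+1}\le(Y_t+\xi_t)^+.\tag{12}$$

Jensen's inequality over the sample, together with (6), gives $E[e^{\theta\xi_t}\mid\mathcal F_t]\le e^{c_1\alpha_t-c_0}$. Also $\xi_t\le1$.

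*Step 2: weights for the other state variables.* Put $\Lambda=\log(1-\alpha+\alpha e^{c_1})$ and

$$Z(a)=\exp\Big(\frac{c_1a-\Lambda}{\gamma_\alpha}\Big),\qquad\Psi(a)=1+KZ(a).$$

Let $\Omega(z)=1$ for $z\ge m$ and $\Omega(z)=\omega$ otherwise. Then $E\,\Omega(\tilde z)\le W$.

For $0\le h\le1$, Jensen's inequality gives $Ee^{c_1h\sigma_j}\le e^{h\Lambda}$. Apply this in (5) with $h=(1-\gamma_\alpha)^{j-1}$. We obtain $\int Z\,d\nu\le1$, and so $\int\Psi\,d\nu\le1+K$.

*Step 3: contraction.* We claim that on $\{q_t<m\}$,

$$E\big[e^{\theta\xi_t}\Psi(\alpha_{t+1})\Omega(z_{t+1})\mid\mathcal F_t\big]\le r\,\Psi(\alpha_t)\Omega(z_t).\tag{13}$$

If the worker is idle, then $z_t\le x_t<m$, so $\Omega(z_t)=\omega$. Her estimate $\alpha_t$ does not change and her next offer is fresh. Thus (13) follows from (7).

Suppose she works. Write $a=\alpha_t$ and $A=1-\alpha+\alpha We^{c_1}$. By (3), $Z(\alpha_{t+1})=Z(a)e^{c_1(s_t-a)}$. Given $\mathcal F_t$ and $s_t$, the mean of $\Omega(z_{t+1})$ is at most $\Omega(z_t)W^{s_t}$. By independence of the shocks, the left side of (13) is at most

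$$\Omega(z_t)\,e^{-c_0}\big[(1-\alpha+\alpha W)e^{c_1a}+KAZ(a)\big].$$

Now

$$A-(1-\alpha+\alpha W)e^\Lambda=\alpha(1-\alpha)(W-1)(e^{c_1}-1)\ge0,$$

and $e^{c_1a-\Lambda}=Z(a)^{\gamma_\alpha}\le1+Z(a)$. The bracket is therefore at most

$$A\big[1+(K+1)Z(a)\big]\le A(1+1/K)\Psi(a).$$

So (13) follows from (8).

*Step 4: stationarity.* Define the bounded variable

$$H_t=\mathbf 1\{Y_t>0\}\,e^{\theta Y_t}\Psi(\alpha_t)\Omega(z_t).$$

If $q_0\ge m$, then $q_1\ge(1-\eta)m\ge\hat q$, so $H_1=0$. By (12) and (13),

$$EH_0=EH_1\le r\,EH_0+r\omega\,E[\Psi(\alpha_0);\,q_0<m].\tag{14}$$

Split the last expectation according to whether $z_0$ is fresh. If it is not, the worker worked at date $-1$. By Lemma 1a this part is at most $\mathcal E(1+K)$.

A fresh offer is independent of her beliefs. With probability at least $\pi$ it is at least $m$, and then she works, since $x_0<m$. So $\pi$ times the second part is at most $E[\Psi(\alpha_0);I_0=1]\le\mathcal E(1+K)$.

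Hence (14) gives $EH_0\le\mathcal E(1+K)(1+1/\pi)\omega/(1-r)$. On $\{q_0<pm\}$ we have $Y_0>(1-(1+g)p)/\eta\ge0$ and $H_0\ge e^{\theta Y_0}$. Markov's inequality completes the proof. ■

**Proof of Proposition 1.** Condition on $I_0=1$. If $z_0\le ym$ and $q_0\ge pm$, then (1) gives $\alpha_0\ge d$. The event $q_0<pm$ has conditional probability at most $R(p)$.

Write $v_j=\gamma_\alpha(1-\gamma_\alpha)^{j-1}$ and $X=\sum_{j>n}v_j\sigma_j$. If $\sigma_1=\dots=\sigma_n=0$, then $\alpha_0=X$. The non-negative variable

$$\sum_{i\ne j;\ i,j>n}v_iv_j\sigma_i\sigma_j=X^2-\sum_{j>n}v_j^2\sigma_j$$

has mean at most $\alpha^2$, and is at least $X(X-v_{n+1})$. So $X\ge d$ has probability at most $\alpha^2/(d(d-v_{n+1}))$. This proves the last claim. The probability that some $\sigma_j=1$ with $j\le n$ is at most $n\alpha$, which gives (9). ■

For Theorem 1 we need the following consequence.

**Lemma A.1.** *Fix $\pi,p,y\in(0,1)$. In the limit of Theorem 1, there are fixed constants that are eventually admissible for $\pi$ and give $R(p)=o(\alpha)$. Moreover $G(ym)=O(\alpha)$. Both estimates are uniform over $F$, $N$, the gains, the steady state, and $m>0$ with $P(\tilde z\ge m)\ge\pi$.*

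**Proof.** Choose $g>0$ with $(1+g)p<1$. Define $\theta$ by $(1-\pi)e^\theta=1-\pi/2$, and set

$$c_0=\frac\pi4,\qquad c_1=\frac{\pi}{\theta g},\qquad\omega=4e^\theta,\qquad K=\frac{16}{\pi},\qquad r=e^{-\pi/8}.$$

We have $e^{-\theta g\phi(a)}\le(1-\beta+a)/(\theta g)$. So once $c_1(1-\beta)\le\pi/4$, the left side of (6) is at most $1-c_0+c_1a$, and (6) holds. Condition (7) holds because $e^\theta W/\omega=1-\pi/4$. Condition (8) holds once $\alpha We^{c_1}\le\pi/16$.

Since $\eta\le1-\beta\to0$, the constants are eventually admissible. For some fixed $C,c>0$ they give $R(p)\le Ce^{-c/(1-\beta)}=o(\alpha)$.

For the second claim apply (9) with fixed $0<d<1-y$, with $n$ such that $d_{n+1}<d$, and with the constants just constructed for some $p\in(y/(1-d),1)$. ■

**Proof of Theorem 1.**

*Upper bound.* All estimates below are uniform over the economies in the supremum. By Lemma 1, $m>0$ and $P(\tilde z\ge m)\ge\lambda_0/2$, so Lemma A.1 applies.

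Call a working date *early* if it is one of the first $n$ working dates after the most recent layoff. Date 0 is early exactly when $I_0=1$ and $\sigma_j=1$ for some $j\le n$. Fix $d\in(d_{n+1},1-y)$ and $p\in(y/(1-d),1)$. The last claim of Proposition 1 gives

$$G(ym)\le P(z_0\le ym,\ 0\text{ is early}\mid I_0=1)+o(\alpha).$$

Given a layoff at date 0, let $B$ be the event that some early date following this layoff has $z_t\le ym$. Layoffs occur at rate $\alpha\mathcal E$, and each has at most $n$ early dates. Shifting the most recent layoff to date 0, we obtain

$$G(ym)\le n\alpha\,P(B\mid\text{layoff at }0)+o(\alpha).\tag{15}$$

Put $y'=(1+y)/2$ and $f=1-F(y'm)$. Lemmas 1b and A.1 give

$$f\ge\lambda_0(1-G(y'm))\ge\lambda_0-O(\alpha).$$

The first offer after the layoff satisfies $z_1\le y'm$ with probability $1-f$. It remains to show that $B\cap\{z_1>y'm\}$ has vanishing conditional probability.

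On that event, let $t$ be the early date in question, so that $x_t\le ym$. There is no layoff in $[1,t-1]$. So the worker declined or quit the offer $z_1$ at some date $\tau\in[1,t-1]$, and $x_\tau\ge z_1>y'm$.

Between layoffs $\alpha_i$ does not rise. Thus (1) and (4) give $x_{i+1}\ge\beta x_i$ for $\tau\le i<t$. Set

$$D=\frac{\log(y'/y)}{\log(1/\beta)}.$$

It follows that $t-\tau>D$, and that $x_i\le y'm$ at every date $i\in[t-D,t]$. There are more than $D$ such dates.

Let $T$ be the $n$-th working date after 0, and let $S$ count the dates $i\in[1,T]$ with $x_i\le y'm$. At most $n$ of these dates begin with a continuing job. At each of the others the worker has a fresh offer, and works with conditional probability at least $f$. She works only $n$ times in $[1,T]$, so the expected number of these others is at most $n/f$.

Hence $E[S\mid\text{layoff at }0]\le n+n/f$. Markov's inequality now gives

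$$P(B\mid\text{layoff at }0)\le1-f+\frac{n+n/f}{D}\le1-\lambda_0+o(1),$$

since $D\to\infty$. With (15), this proves the upper bound.

*Lower bound.* Fix $\varepsilon>0$ smaller than each of $y$, $\lambda_0/4$, $1-\lambda_0$ and $d_n-(1-y)$. Choose $\gamma_\alpha$ with

$$\gamma_\alpha(1-\gamma_\alpha)^{n-1}>1-y+\varepsilon,$$

and take any $\gamma$ and $N$. For $\beta$ near one, let $F$ be uniform on each of three intervals, with

- mass $1-\lambda_0-\varepsilon$ on $(y-\varepsilon,\beta y]$;
- mass $\varepsilon$ on $(\beta y,\beta]$;
- mass $\lambda_0$ on $(\beta,1]$.

Take any steady state. Since $x_t\le\beta$, offers in $(\beta,1]$ are never declined. Equality in (11) gives $\lambda(1-G(\beta))=\lambda_0$, so $\lambda\ge\lambda_0$.

Lemma A.1, with the level $\beta$ in place of $m$, gives $G(\beta y)=O(\alpha)$. Lemma 1b gives $G(\beta)-G(\beta y)\le\varepsilon/\lambda_0<1/4$. So eventually every median $m$ exceeds $\beta$, and $G(ym)\ge G(\beta y)$.

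Consider a layoff followed at once by an offer in the lowest interval. Just after the layoff the perceived separation rate is at least $\gamma_\alpha$. After $j\le n-1$ further working periods it still exceeds $1-y+\varepsilon$, so the reservation surplus is below $y-\varepsilon$. The worker therefore takes the job and keeps it for at least $n$ periods, unless she is laid off. Summing over tenure,

$$G(ym)\ge\alpha(1-\lambda_0-\varepsilon)\sum_{j=0}^{n-1}(1-\alpha)^j.$$

Divide by $\alpha$, take the limit, and let $\varepsilon\to0$. ■

**Proof of Corollary 1.** Let $m$ be the median surplus and $\pi=0.215$. Take

$$g=0.4,\quad\theta=0.05,\quad c_0=0.051,\quad c_1=0.67,\quad K=200,\quad\omega=1.32,\quad r=0.9965.$$

Then $W=1.2512$. With $v=1/\phi(a)=0.004+0.996a$, we have

$$e^{-0.02/v}\le\frac{v}{v+0.02}\le0.5625+3.125v,$$

where the last expression is the tangent line at $v=0.06$. So the left side of (6) is at most $0.949+0.67a$, which proves (6). Also $e^\theta W/\omega<0.99649$, and the left side of (8) is below $0.99645$. The constants are admissible, and the factor in front of the exponential in $R$ is below $4.3\times10^5$.

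A wage of at most two-thirds of the median has surplus at most $ym$. We may take $y=0.436$ for linear utility, since $1-\frac{1/3}{0.59}<0.436$. We may take $y=0.546$ for logarithmic utility, since $1-\frac{\log1.5}{\log(1/0.41)}<0.546$.

Apply (9) with the following choices, each of which satisfies $y\le\beta(1-d)p$.

| Row | $n$ | $d$ | $(1+g)p$ | Bound on $\gamma_\alpha(1-\gamma_\alpha)^n$ | Bounds on the terms of (9) |
|---|---|---|---|---|---|
| 1 | 2 | 1/4 | 0.82 | 4/27 | $0.06+0.0354+0.0001$ |
| 2 | 1 | 1/3 | 0.92 | 1/4 | $0.03+0.0324+0.0009$ |
| 3 | 0 | 1/3 | 0.92 | 0.05 | $0+0.0096+0.0009$ |
| 4 | 0 | 0.165 | 0.92 | 0.05 | $0+0.0475+0.0009$ |

Each total is below the stated share. In particular the tenth percentile exceeds two-thirds of the median wage. ■

## Appendix B: Proofs of results in Section 4

**Proof of Theorem 2.** Here $c$ and $C$ denote positive constants that do not depend on $\varepsilon$.

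*Lower bounds.* Let $k\ge1$ be the least integer with $\bar z(1-\gamma_\alpha)^k\le\varepsilon/2$. By Lemma 1a, with probability $\mathcal E\alpha^k$ date $-1$ and the $k-1$ working dates before it are all layoffs. In that case $1-\alpha_0\le(1-\gamma_\alpha)^k$, so $x_0\le\varepsilon/2$, and $z_0$ is fresh. With probability at least $c\varepsilon$ it lies in $(\varepsilon/2,\varepsilon]$ and is accepted. Since $\alpha^k=(1-\gamma_\alpha)^{k\zeta_\alpha}$,

$$G(\varepsilon)\ge c\,\varepsilon^{1+\zeta_\alpha}.$$

If $F(0)>0$, let $l\ge1$ be the least integer with $\bar z(1-\eta)^l\le\varepsilon/2$. With probability $\alpha F(0)^{Nl}$, all surpluses sampled at dates $-l,\dots,-1$ are non-positive and $s_{-1}=1$. Then $q_0=(1-\eta)^lq_{-l}\le\varepsilon/2$, and $z_0$ is fresh. As before, $G(\varepsilon)\ge c\,\varepsilon^{1+\zeta_Q}$.

*Upper bound.* Take any $\zeta\in(0,\zeta_\alpha]$ with $\zeta<\zeta_Q$. Choose $\delta>0$ so small that $f=F(\delta)^N$ satisfies $f(1-\eta)^{-\zeta}<1$.

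Let $J_t$ be the length of the run of layoffs among the latest working dates before $t$. Let $L$ be the number of consecutive dates just before 0 at which the whole sample is at most $\delta$. By (5), $1-\alpha_0\ge\gamma_\alpha(1-\gamma_\alpha)^{J_0}$. By (2) and (4), $q_0\ge(\eta\delta/N)(1-\eta)^L$. Hence

$$x_0\ge c\,(1-\gamma_\alpha)^{J_0}(1-\eta)^L.\tag{16}$$

Split according to the last working date before 0. For $k\ge1$, Lemma 1a gives

$$P(J_0\ge k)\le\sum_{t\ge1}\mathcal E\alpha^k(1-p_0)^{t-1}\le\frac{\alpha^k}{p_0}.$$

The final bound also holds for $k=0$. We claim that

$$P(J_0\ge k,\ L\ge l)\le(l+1)\,\frac{\alpha^kf^l}{p_0}.\tag{17}$$

Number the working dates from $-l$ onward. Given the earlier history and all the samples, their outcomes are independent Bernoulli($\alpha$) variables. Suppose exactly $h$ of them fall in $[-l,-1]$.

- If $h\le k$, then $J_0\ge k$ requires $J_{-l}\ge k-h$ and layoffs at working dates $1,\dots,h$.
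- If $h>k$, it requires layoffs at working dates $h-k+1,\dots,h$.

For each $h\in\{0,\dots,l\}$, the stated requirement together with $L\ge l$ has probability at most $\alpha^kf^l/p_0$. This proves (17).

Let $k_l$ be the least $k\ge0$ with $c(1-\gamma_\alpha)^k(1-\eta)^l\le\varepsilon$, where $c$ is the constant in (16). Since $\zeta\le\zeta_\alpha$,

$$\alpha^{k_l}\le(1-\gamma_\alpha)^{\zeta k_l}\le(\varepsilon/c)^\zeta(1-\eta)^{-\zeta l}.$$

Therefore

$$P(x_0\le\varepsilon)\le\sum_{l\ge0}P(J_0\ge k_l,\ L\ge l)\le C\varepsilon^\zeta\sum_{l\ge0}(l+1)\big(f(1-\eta)^{-\zeta}\big)^l,$$

and the series converges. Separating continuing jobs from fresh offers, and using Lemma 1c,

$$\mathcal E\,G(\varepsilon)\le(1-\alpha)\mathcal E\,G(\varepsilon)+P(x_0\le\varepsilon)\big(F(\varepsilon)-F(0)\big).$$

Thus $G(\varepsilon)\le C\varepsilon^{1+\zeta}$. Letting $\zeta$ rise to $\min\{\zeta_\alpha,\zeta_Q\}$ proves part a. Taking $\zeta=\zeta_\alpha$ proves part b.

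*Part c.* We have $G(0)=0<G(\varepsilon)$ for every $\varepsilon>0$, so the infimum of wages is $b$.

Let $\tau(z)$ be the expected number of periods worked on a fresh offer $z$. Counting workers by hiring date gives $\mathcal E\,dG=u\,\tau\,dF$. A fresh offer is independent of the worker's beliefs, and while she keeps a job her beliefs evolve independently of its wage. Along the same shocks, a higher offer is therefore kept at least as long. So $\tau$ is non-decreasing, and $G$ stochastically dominates $F$. The mean earned wage is thus at least the mean offered wage. ■

## Appendix C: Proofs of results in Section 5

**Proof of Theorem 3.** Write $\phi=\phi(\alpha)$ and $Q^*=\int V^*dF$. The standard solution of McCall's problem (see EEM, equation (6) and Theorem 1) is

$$V^*(z)=\beta Q^*+\phi\,(z-x^*)^+,\qquad x^*=\beta(1-\alpha)(1-\beta)Q^*=\Delta\int(z-x^*)^+dF.$$

Define the Bellman gap

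$$\Gamma=V^*(z_0)-I_0z_0-\beta E[V^*(z_1)\mid\mathcal F_0].$$

By stationarity, $E\Gamma=(1-\beta)EV^*(z_0)-E[I_0z_0]=\mathcal L$.

If the worker is idle, $\Gamma=\phi(z_0-x^*)^+\ge0$. If she works,

$$\Gamma=\frac{V^*(z_0)}{\phi}-z_0-\beta\alpha Q^*=(z_0-x^*)^++x^*-z_0=(x^*-z_0)^+.$$

Hence $\mathcal L\ge\mathcal E\int(x^*-z)^+dG$.

Inequality (11) holds for every stationary behavior, so $x^*\ge\Delta\lambda\int(z-x^*)^+dG$. The function $x-\Delta\lambda\int(z-x)^+dG$ is strictly increasing, so $x^*\ge x_G$. Finally, the definition of $\lambda$ gives $\mathcal E=\lambda/(\alpha+(1-\alpha)\lambda)$. Thus $\mathcal L$ is at least (10).

To attain this value, choose $\underline z<0$ below the support of $G$. Let an offer be drawn from $G$ with probability $\lambda$, and equal $\underline z$ otherwise. Let the worker decline $\underline z$, accept every other offer and never quit. In the stationary state this behavior generates $G$ and $\lambda$. Since $x^*\ge0>\underline z$, we have $x^*=x_G$, and the gap is zero whenever she is idle. Her loss is exactly (10). ■

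## References

[1] Albrecht, J.W. and Axell, B. (1984), An equilibrium model of search unemployment, Journal of Political Economy 92, 824-840.

[2] Benhabib, J. and Dave, C. (2014), Learning, large deviations and rare events, Review of Economic Dynamics 17, 367-382.

[3] Evans, D., Evans, G.W. and McGough, B. (2021), Learning when to say no, Journal of Economic Theory 194, 105240. References are to the version of March 1, 2021.

[4] Gautier, P.A. and Teulings, C.N. (2011), Sorting and the output loss due to search frictions, CESifo Working Paper 3359.

[5] Hajek, B. (1982), Hitting-time and occupation-time bounds implied by drift analysis with applications, Advances in Applied Probability 14, 502-525.

[6] Hornstein, A., Krusell, P. and Violante, G.L. (2011), Frictional wage dispersion in search models: a quantitative assessment, American Economic Review 101, 2873-2898.

[7] Kakade, S. and Langford, J. (2002), Approximately optimal approximate reinforcement learning, Proceedings of the 19th International Conference on Machine Learning, 267-274.

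[8] McCall, J.J. (1970), Economics of information and job search, Quarterly Journal of Economics 84, 113-126.

[9] Rotemberg, J.J. (2012), Prominent job advertisements, group learning and wage dispersion, NBER Working Paper 18638.

[10] Rotemberg, J.J. (2017), Group learning, wage dispersion and non-stationary offers, Economica 84, 365-392.

[11] Satpathy, A. (2026), Coarse learning in Markov decision problems, arXiv:2612.17088.

[12] Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y. and Maguluri, S.T. (2026), Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds, arXiv:2602.13960.
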